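# A Criterion and a Construction for Multiple Release of the Discrete Gaussian Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Private learning and data analysis often require one statistic to be published at several noise levels. Such a release is *lossless* if the outputs together reveal no more than the most accurate one. We settle the problem, posed by Andersson et al. (2025), of finding a multiple-release version of the discrete Gaussian mechanism. First, we show that a lossless version exists if and only if the ratio of any two variance parameters, larger to smaller, is an odd integer. Second, for arbitrary parameters, we construct a diffusion with periodic drift whose rounded value is exactly discrete Gaussian at every time. Under zero-concentrated differential privacy, any number of releases with parameters at least $s$ then cost at most $1+(1/12+o(1))/s$ times as much as a single release at $s$, and never more than three times as much. The order $1/s$ is optimal even for two releases, and the mechanism can be sampled exactly from fair bits.

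## 1 Introduction

A differentially private statistic is frequently needed at more than one level of accuracy. A curator may serve recipients who are trusted to different degrees, and a learning algorithm may request progressively less noise until its model meets an accuracy target. If the noise is drawn independently each time, the privacy costs add up. Suitably correlated noise can reduce the total to the cost of the most accurate release alone.

This possibility was developed for the Laplace mechanism by Koufogiannis, Han, and Pappas (2016), and applied to empirical risk minimization by Ligett et al. (2017). Whitehouse et al. (2022) studied the Gaussian counterpart, which is based on Brownian motion. More recently, Andersson et al. (2025) formulated *lossless multiple release*, in which noise levels are requested online and in any order.

Where exact implementation matters, the continuous Gaussian is commonly replaced by the discrete Gaussian, whose privacy properties were established by Canonne, Kamath, and Steinke (2020). Applications include federated learning (Kairouz, Liu, and Steinke, 2021) and the 2020 United States Census (Abowd et al., 2022). Andersson et al. (2025, Section 7) left open the problem of creating a multiple-release version of this mechanism for a finite computer. The difficulty is that discrete Gaussian distributions are not closed under convolution.

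We give both a characterization and a construction. After reviewing earlier results in Section 2, we prove in Section 3 that losslessness holds precisely for odd variance ratios. We also show that nearby variances force a relative privacy overhead of order $1/s$, where $s$ is the smaller variance parameter. In Section 4, we attain this order simultaneously for all real variance parameters, with exact discrete Gaussian marginals and an exact sampler. Section 5 applies the results to several natural schedules.

## 2 Lossless Multiple Release

Let $x\in\mathbb Z$ be the value of a query with sensitivity $\Delta\in\{1,2,\ldots\}$, and let $P_x$ be the output distribution of a mechanism. For $\alpha>1$, write
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int (dP)^\alpha(dQ)^{1-\alpha}$$
for the Rényi divergence. The mechanism satisfies *$\rho$-zero-concentrated differential privacy* ($\rho$-zCDP) if $D_\alpha(P_{x'}\|P_x)\le\alpha\rho$ whenever $\alpha>1$ and $|x'-x|\le\Delta$. We will use the group-privacy property of Bun and Steinke (2016): $\rho$-zCDP implies $D_\alpha(P_{x+k\Delta}\|P_x)\le\alpha k^2\rho$ for every integer $k$.

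For $t>0$, let $\vartheta_t(\mu)=\sum_{z\in\mathbb Z}e^{-(z-\mu)^2/(2t)}$. The discrete Gaussian distribution with *variance parameter* $t$, denoted by $\mathrm N_{\mathbb Z}(t)$, has probability mass function (PMF)
$$p_t(z)=e^{-z^2/(2t)}/\vartheta_t(0),\qquad z\in\mathbb Z.$$
Adding this noise to $x$ gives $\Delta^2/(2t)$-zCDP (Canonne, Kamath, and Steinke, 2020). That parameter cannot be reduced, because the Kullback–Leibler (KL) divergence for a shift by $\Delta$ is exactly $\Delta^2/(2t)$.

The function $\vartheta_t$ has period 1, and for $Z\sim\mathrm N_{\mathbb Z}(t)$,
$$\mathrm E\left[e^{\lambda Z}\right]=e^{t\lambda^2/2}\,\frac{\vartheta_t(\lambda t)}{\vartheta_t(0)},\qquad e^{-\mu^2/(2t)}\le\frac{\vartheta_t(\mu)}{\vartheta_t(0)}\le1. \tag{1}$$
The lower bound follows by pairing $z$ with $-z$. The upper bound follows from Poisson summation, which also shows that the ratio tends to 1 uniformly in $\mu$ as $t\to\infty$.

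**Definition 1:** A *discrete Gaussian release* on $\mathcal T\subseteq(0,\infty)$ assigns to each $x\in\mathbb Z$ a process $(Y_t)_{t\in\mathcal T}$ such that $Y_t-x\sim\mathrm N_{\mathbb Z}(t)$ for every $t$. The dependence among the $Y_t$ may vary arbitrarily with $x$.

(i) The release is *lossless* if, for every finite $\mathcal S\subseteq\mathcal T$, the conditional distribution of $(Y_t)_{t\in\mathcal S}$ given $Y_{\min\mathcal S}$ does not depend on $x$.

(ii) It has *overhead* at most $\gamma$ on a set $\mathcal S$ with minimum $s$ if $(Y_t)_{t\in\mathcal S}$ is $(1+\gamma)\Delta^2/(2s)$-zCDP.

Our negative results involve only the joint distribution of two outputs. They therefore hold regardless of the order in which the outputs are requested, and even if both levels are known in advance. Earlier work may be divided into three categories.

### 2.1 Continuous Gaussian Noise

If $B$ is a standard Brownian motion, then $x+B_t$ is a lossless release of the continuous Gaussian mechanism. Requests can be answered in any order by means of Brownian bridges. (See Whitehouse et al., 2022, and Andersson et al., 2025.) Rounding these outputs preserves privacy, but the resulting noise is not discrete Gaussian, and its variance is approximately $t+1/12$ for large $t$.

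### 2.2 Laplace, Geometric, and Poisson Noise

Lossless releases also are known for:

- Laplace noise (Koufogiannis, Han, and Pappas, 2016);
- two-sided geometric noise (Gupte and Sundararajan, 2010); and
- Poisson noise (Andersson et al., 2025).

In each case, a noisier output is obtained by randomizing a more accurate one. Wang et al. (2026) test whether this can be done with additive noise by examining a ratio of characteristic functions. They obtain non-existence results at particular parameter values, for example for the staircase mechanism.

### 2.3 Discrete Gaussian Noise

A sum of two independent discrete Gaussian variables is approximately discrete Gaussian when both variance parameters are large (Peikert, 2010; Kairouz, Liu, and Steinke, 2021). This yields approximate marginals at well-separated levels. It gives neither exact marginals nor comparable guarantees for arbitrarily fine schedules. Independent sampling does give exact marginals, but its overhead, $\sum_{t\in\mathcal S}s/t-1$, is unbounded.

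## 3 The Odd-Ratio Criterion

### 3.1 Reduction to Additive Noise

An averaging argument of the classical Hunt–Stein type removes the dependence of the noise on $x$.

**Lemma 1:** Let $s<t$. Suppose that, for every $N$, there is a $\rho$-zCDP discrete Gaussian release on $\{s,t\}$ defined for $x\in\{0,\ldots,N\}$. Then there is a pair of integer random variables $(Z,W)$ such that $Z\sim\mathrm N_{\mathbb Z}(s)$, $Z+W\sim\mathrm N_{\mathbb Z}(t)$, and the mechanism $x\mapsto(x+Z,W)$ is $\rho$-zCDP on $\mathbb Z$.

**Proof:** Let $Q^N_x$ be the PMF of $(Y_s-x,\,Y_t-Y_s)$ on input $x$. For $|j|\le\Delta$, let $Q^{N,j}$ be the average of $Q^N_{x+j}$ over $\Delta\le x\le N-\Delta$. Under each of these PMFs, the first coordinate is $\mathrm N_{\mathbb Z}(s)$ and the sum of the coordinates is $\mathrm N_{\mathbb Z}(t)$. They therefore form a tight family, and a subsequence of $Q^{N,0}$ converges pointwise to a PMF $Q$ with the same two properties. Since $|Q^{N,j}-Q^{N,0}|\le\Delta/(N-2\Delta+1)$, every $Q^{N,j}$ has the same limit.

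The privacy assumption says that
$$\sum_{z,w}Q^N_{x+j}(z-j,w)^\alpha\,Q^N_x(z,w)^{1-\alpha}\le e^{\alpha(\alpha-1)\rho}.$$
With the usual boundary conventions, $(a,b)\mapsto a^\alpha b^{1-\alpha}$ is convex and lower semicontinuous on $[0,\infty)^2$. Jensen's inequality and Fatou's lemma thus give the same bound with both PMFs replaced by $Q$. $\blacksquare$

### 3.2 Main Result

By Jacobi's triple product, the probability-generating function (PGF) of $\mathrm N_{\mathbb Z}(t)$ is
$$G_t(\zeta)=\prod_{a\in\mathcal O_t}\frac{(1+e^{-a}\zeta)(1+e^{-a}/\zeta)}{(1+e^{-a})^2},\qquad \mathcal O_t=\left\{\frac1{2t},\frac3{2t},\frac5{2t},\ldots\right\}, \tag{2}$$
for $\zeta\in\mathbb C\setminus\{0\}$. The corresponding representation as a difference of two infinite Bernoulli sums appears in Kemp (1997). It leads to the following criterion.

**Theorem 1:** For $\mathcal T\subseteq(0,\infty)$, the following are equivalent:

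(i) there is a lossless discrete Gaussian release on $\mathcal T$;

(ii) for all $s<t$ in $\mathcal T$, there is a discrete Gaussian release on $\{s,t\}$ with overhead 0 at sensitivity $\Delta=1$; and

(iii) for all $s<t$ in $\mathcal T$, the ratio $t/s$ is an odd integer.

**Proof:** That (i) implies (ii) follows from the data-processing inequality.

Now assume (ii), take $(Z,W)$ from Lemma 1, and let $K_z$ be the conditional distribution of $W$ given $Z=z$. The KL divergence between $(1+Z,W)$ and $(Z,W)$ is bounded by every Rényi divergence of order $\alpha>1$, and so is at most $1/(2s)$. By the chain rule, it equals
$$\frac1{2s}+\sum_zp_s(z-1)\,\mathrm{KL}(K_{z-1}\|K_z).$$
Since $p_s$ is positive everywhere, all the $K_z$ coincide. Thus, $W$ is independent of $Z$.

It follows that $G_t(\zeta)=G_s(\zeta)\,\mathrm E[\zeta^W]$ for all $\zeta>0$. In particular, the series $\mathrm E[\zeta^W]$ converges absolutely on $\mathbb C\setminus\{0\}$, and the identity holds there as well. Every zero of $G_s$ is therefore a zero of $G_t$. By (2), the zeros of $G_t$ are exactly the numbers $-e^{\pm a}$ with $a\in\mathcal O_t$. Applying this to $-e^{1/(2s)}$ gives $1/(2s)\in\mathcal O_t$, which is (iii).

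Finally, assume (iii). Then $\mathcal T$ is countable, and $\mathcal O_s\subseteq\mathcal O_t$ whenever $s<t$ in $\mathcal T$. For $a\in\bigcup_{t\in\mathcal T}\mathcal O_t$, let the $\xi(a)$ be independent, each distributed as the difference of two independent $\mathrm{Bernoulli}(1/(1+e^a))$ variables. Set
$$Y_t=x+\sum_{a\in\mathcal O_t}\xi(a). \tag{3}$$
Almost surely, each sum has finitely many nonzero terms, and $Y_t-x$ has the PGF in (2). The differences $Y_t-Y_s$ for $t>s$ involve only the $\xi(a)$ with $a\notin\mathcal O_s$. They are jointly independent of $Y_s$ and do not depend on $x$, which proves (i). $\blacksquare$

The proof of necessity uses only the hypothesis of Lemma 1. Consequently, if $t/s$ is not an odd integer, then zero overhead is already impossible for counts over some finite number of records.

### 3.3 Special Case: Nearby Variances

When the two variance parameters are close, the failure of losslessness can be quantified.

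**Theorem 2:** Fix a sensitivity $\Delta$.

(a) For every $s\ge\Delta$, there is an $h\in[1/25,1/16]$ such that every discrete Gaussian release on $\{s,s+h\}$ has overhead at least $1/(900s)$.

(b) For every fixed $h>0$, there is a $c>0$ such that, for all sufficiently large $s$, every discrete Gaussian release on $\{s,s+h\}$ has overhead at least $c/s$.

**Proof:** Put $t=s+h$, and consider a release with overhead at most $\gamma$. Let $Q$ be the PMF of the pair $(Z,W)$ from Lemma 1. For each integer $i$, define
$$k_i(w)=e^{-i^2/(2s)}\sum_zQ(z,w)e^{iz/s}.$$
By (1), $k_i$ is a PMF. Moreover, for $\lambda=i/s$ we have $\lambda t=i+\lambda h$, and so
$$m(\lambda):=\sum_wk_i(w)e^{\lambda w}=e^{h\lambda^2/2}\,\frac{\vartheta_t(\lambda h)}{\vartheta_t(0)}. \tag{4}$$

Let $0<i<j$ be multiples of $\Delta$, and set $d=j-i$ and $\alpha=j/d$. Write $F(w)=\sum_zQ(z-d,w)^\alpha Q(z,w)^{1-\alpha}$. Since $\alpha(\alpha-1)d^2=ij$, group privacy gives $\sum_wF(w)\le e^{(1+\gamma)ij/(2s)}$. The exponent conjugate to $\alpha$ is $j/i$, so Hölder's inequality yields
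$$e^{(i^2+2id)/(2s)}k_i(w)=\sum_zQ(z-d,w)e^{iz/s}\le F(w)^{1/\alpha}\left[e^{j^2/(2s)}k_j(w)\right]^{(\alpha-1)/\alpha}.$$
Raising this to the power $\alpha$, and noting that $(\alpha-1)j^2-\alpha(i^2+2id)=-ij$, we obtain
$$\sum_wk_i(w)^\alpha k_j(w)^{1-\alpha}\le e^{\gamma ij/(2s)}. \tag{5}$$
For $j=2i$, this bounds the chi-squared divergence of $k_i$ from $k_{2i}$ by $e^{\gamma i^2/s}-1$. The Cauchy–Schwarz inequality then gives
$$\sum_w|k_i(w)-k_{2i}(w)|\,e^{\lambda w}\le\left[\left(e^{\gamma i^2/s}-1\right)m(2\lambda)\right]^{1/2},\qquad\lambda=i/s. \tag{6}$$

For part (a), choose a multiple $i$ of $\Delta$ in $[4s,5s]$, and let $\lambda=i/s$ and $h=1/\lambda^2$. Then $h/t\le1/17$, and (1) and (4) imply
$$m(\lambda)\ge e^{(1-h/t)/2}\ge e^{8/17}>1.6,\qquad m(2\lambda)\le e^2.$$
Because $w$ is an integer,
$$\sum_{w\ge1}k_i(w)e^{\lambda w}\ge m(\lambda)-1>0.6,\qquad \sum_{w\ge1}k_{2i}(w)e^{\lambda w}\le e^{-\lambda}m(2\lambda)<0.14.$$
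The left side of (6) therefore exceeds $0.46$. Hence $25\gamma s\ge\gamma i^2/s\ge\log(1+0.46^2e^{-2})>0.028$, and $\gamma>1/(900s)$.

For part (b), suppose to the contrary that $\gamma s\to0$ along a sequence with $s\to\infty$. Let $j$ be the least multiple of $\Delta$ that is at least $5s$. By (5),
$$\mathrm{KL}(k_i\|k_j)\le D_\alpha(k_i\|k_j)\le\gamma j^2/(2s)\to0$$
uniformly over multiples $0<i<j$ of $\Delta$. Pass to a subsequence on which $k_j$ converges pointwise to some $V\ge0$. By Pinsker's inequality, all these $k_i$ have the same limit.

Fix $\lambda\in(0,2)$, and let $i$ be the least multiple of $\Delta$ that is at least $\lambda s$, so that eventually $2i<j$. By (4) and (6), $\sum_wk_{2i}(w)e^{iw/s}\to e^{h\lambda^2/2}$. Since $m(2i/s)$ is bounded, the summands are at most a constant times $e^{-\lambda|w|}$. Dominated convergence now gives
$$\sum_{w\in\mathbb Z}V(w)e^{\lambda w}=e^{h\lambda^2/2},\qquad0<\lambda<2.$$
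Both sides are analytic on the strip $0<\operatorname{Re}\lambda<2$, so they agree there. However, the left side is periodic in $\operatorname{Im}\lambda$ and the right side is not, which is a contradiction. $\blacksquare$

## 4 The Theta Diffusion

### 4.1 Definition

We now construct a real-valued lossless release whose rounded values are exactly discrete Gaussian. Let $g_t$ be the $\mathrm{Normal}(0,t)$ density, let $\mathcal H=\{\tfrac12,\tfrac32,\ldots\}$, and put
$$A_t(u)=\sum_{a\in\mathcal H}g_t(u+a),\qquad\Theta_t(u)=A_t(u)+A_t(-u).$$
The function $\Theta_t$ is positive and even, and has period 1. By Poisson summation,
$$\Theta_t(u)=1+2\sum_{k\ge1}(-1)^ke^{-2\pi^2k^2t}\cos(2\pi ku). \tag{7}$$
In this section, primes denote derivatives with respect to $u$.

**Definition 2:** The *theta diffusion* is the Markov process $(X_t)_{t>0}$ satisfying
$$dX_t=-\frac{\Theta_t'(X_t)}{\Theta_t(X_t)}\,dt+dB_t, \tag{8}$$
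with marginal distributions $\Pr\{X_t>u\}=\bar F_t(u):=A_t(u)/\Theta_t(u)$.

This process may be viewed as the dual, in the sense of Siegmund (1976), of Brownian motion run backward in time and conditioned to end at a half-integer. We verify the properties we need directly.

**Lemma 2:** The theta diffusion exists, and $\lfloor X_t+\tfrac12\rfloor\sim\mathrm N_{\mathbb Z}(t)$ for every $t>0$. The density of $X_t$ is even and given by
$$f_t(u)=\frac{g_t(u)}{t\,\Theta_t(u)^2}\sum_{n\in\mathbb Z}r_n\,g_t(u-n),\qquad r_n=\sum_{a\in\mathcal H}(|n|+2a)\,e^{-a(a+|n|)/t}. \tag{9}$$

**Proof:** We have $\bar F_t(u)+\bar F_t(-u)=1$, and $\bar F_t(u)\to0$ as $u\to\infty$. Using $g_t'(u)=-ug_t(u)/t$, the quotient rule gives
$$f_t(u):=-\bar F_t'(u)=\frac1{t\,\Theta_t(u)^2}\sum_{a,b\in\mathcal H}(a+b)\,g_t(u+a)\,g_t(u-b)>0.$$
Thus, $f_t$ is an even probability density. For $n=b-a$, we have $g_t(u+a)g_t(u-b)=g_t(u)g_t(u-n)e^{-ab/t}$, and grouping terms by $n$ yields (9). For $z\in\mathbb Z$,
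$$\bar F_t\left(z-\tfrac12\right)=\frac{\sum_{j\ge z}g_t(j)}{\sum_{j\in\mathbb Z}g_t(j)}=\sum_{j\ge z}p_t(j),$$
which is the claim about rounding.

It remains to show that (8) carries $f_s$ to $f_t$ for $s<t$. Both $A_t$ and $\Theta_t$ solve the heat equation $\partial_t\phi=\tfrac12\phi''$. Substituting $A_t=\bar F_t\Theta_t$ gives $\partial_t\bar F_t=\tfrac12\bar F_t''+(\Theta_t'/\Theta_t)\bar F_t'$, and hence
$$\partial_tf_t=\tfrac12f_t''+\left(f_t\,\Theta_t'/\Theta_t\right)'. \tag{10}$$
This is the forward equation of (8).

On $[s,t]\times\mathbb R$, the drift is smooth and bounded with bounded derivatives, so (8) has a unique solution from every starting point. For a smooth, compactly supported $\phi$, the function $v_\tau(u)=\mathrm E[\phi(X_t)\mid X_\tau=u]$ solves the backward equation and has bounded derivatives. Since $f_\tau$ and its derivatives decay at a Gaussian rate, uniformly for $\tau\in[s,t]$, integration by parts in (10) shows that $\int v_\tau f_\tau\,du$ is constant in $\tau$. The transition kernels therefore carry $f_s$ to $f_t$, and Kolmogorov's extension theorem supplies the process on $(0,\infty)$. $\blacksquare$

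### 4.2 Main Result

For a vector query $\boldsymbol x\in\mathbb Z^d$, let $\boldsymbol X$ consist of $d$ independent theta diffusions. Rounding each coordinate, we release
$$\boldsymbol Y_t=\left\lfloor\boldsymbol x+\boldsymbol X_t+\tfrac12\right\rfloor. \tag{11}$$

**Theorem 3:** For every $t>0$, the coordinates of $\boldsymbol Y_t-\boldsymbol x$ are independent $\mathrm N_{\mathbb Z}(t)$ variables. If $P^s_{\boldsymbol x}$ denotes the distribution of the entire family $(\boldsymbol Y_t)_{t\ge s}$, then
$$D_\alpha\left(P^s_{\tilde{\boldsymbol x}}\,\big\|\,P^s_{\boldsymbol x}\right)\le(1+\gamma(s))\,\frac{\alpha\|\tilde{\boldsymbol x}-\boldsymbol x\|_2^2}{2s}$$
for all $s>0$, $\alpha>1$, and $\boldsymbol x,\tilde{\boldsymbol x}\in\mathbb Z^d$. Here, $\gamma(s)$ depends only on $s$, and
$$\gamma(s)\le2\ \text{ for all }s,\qquad\limsup_{s\to\infty}s\,\gamma(s)\le\tfrac1{12}.$$

**Proof:** The first assertion follows from Lemma 2. Because the drift in (8) has period 1, the process $x+X_t$ solves the same equation for every integer $x$. Thus, $(\boldsymbol Y_t)_{t\ge s}$ can be generated from $\boldsymbol x+\boldsymbol X_s$ without knowledge of $\boldsymbol x$. By data processing, additivity over coordinates, and evenness of $f=f_s$, it suffices to bound $D_\alpha(f(\cdot-\Delta)\|f)$ for integers $\Delta\ge1$.

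Suppose that $c_1$ and $c_2$ satisfy
$$f(u-1)f(u+1)\ge e^{-c_1}f(u)^2\qquad\text{for all }u\in\mathbb R \tag{12}$$
and
$$\int f(u)^{1-\theta}f(u-1)^\theta\,du\le e^{-c_2\theta(1-\theta)/2}\qquad\text{for all }\theta\in[0,1]. \tag{13}$$
For fixed $u$, condition (12) says that $\varphi(i)=\log f(u-i)+c_1i^2/2$ is convex on $\mathbb Z$. Extend $\varphi$ to $\mathbb R$ by linear interpolation, and write $\alpha\Delta=j+\theta$ with $j\in\mathbb Z$ and $0\le\theta<1$. Convexity gives
$$\alpha\varphi(\Delta)-(\alpha-1)\varphi(0)\le\varphi(\alpha\Delta)=(1-\theta)\varphi(j)+\theta\varphi(j+1).$$
Since $(1-\theta)j^2+\theta(j+1)^2=\alpha^2\Delta^2+\theta(1-\theta)$, this is equivalent to
$$f(u-\Delta)^\alpha f(u)^{1-\alpha}\le e^{c_1[\alpha(\alpha-1)\Delta^2+\theta(1-\theta)]/2}\,f(u-j)^{1-\theta}f(u-j-1)^\theta.$$
We integrate and apply (13). As $\theta$ is also the fractional part of $(\alpha-1)\Delta$, we have $\theta(1-\theta)\le\alpha(\alpha-1)\Delta^2$. Consequently,
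$$D_\alpha(f(\cdot-\Delta)\|f)\le\frac{\alpha\Delta^2}2\left[c_1+\max\{c_1-c_2,0\}\right]. \tag{14}$$

To find admissible constants, let $\psi(u)=\sum_nr_ng_s(u-n)$. Each translate of $g_s$ satisfies (12) with equality and constant $1/s$. By the Cauchy–Schwarz inequality, $\psi$ satisfies (12) with the same constant. Since $\Theta_s$ is periodic, (9) shows that $c_1=2/s$ is admissible.

Next, we apply Hölder's inequality on each interval $[z-\tfrac12,z+\tfrac12)$. By Lemma 2 and (1), the integral in (13) is at most
$$\sum_zp_s(z)^{1-\theta}p_s(z-1)^\theta=e^{-\theta(1-\theta)/(2s)}\,\frac{\vartheta_s(\theta)}{\vartheta_s(0)}\le e^{-\theta(1-\theta)/(2s)}.$$
Hence $c_2=1/s$ is admissible, and (14) gives $\gamma(s)\le2$.

In the Appendix, we show that as $s\to\infty$, both $c_1$ and $c_2$ can be taken of the form $1/s+(1/12+o(1))/s^2$. Substitution into (14) gives the remaining assertion. $\blacksquare$

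The two bounds together imply $\gamma(s)\le C/s$ for an absolute constant $C$. Because Theorem 3 covers the whole family $(\boldsymbol Y_t)_{t\ge s}$, it also covers any coalition that chooses levels $t\ge s$ adaptively from its own earlier answers. Combining it with Theorem 2(a) yields the following.

**Corollary 1:** For every sensitivity $\Delta$ and every $s\ge\Delta$, the optimal overhead of a discrete Gaussian release on $[s,\infty)$ lies between $1/(900s)$ and $C/s$. The single mechanism (11) attains the upper bound for all $s$ and $\Delta$.

### 4.3 Exact Sampling

The theta diffusion can be sampled without discretizing time. For this purpose, we use the retrospective rejection method of Beskos, Papaspiliopoulos, and Roberts (2006), together with digit-by-digit generation of real variates as in Karney (2016).

**Theorem 4:** Fix a rational $t_0>0$. There is an algorithm, using only fair random bits, that answers requests for rational levels $t\ge t_0$ in any order. It halts almost surely on each request, and its answers have exactly the joint distribution of (11). After initialization, each request requires at most one new Gaussian variate per coordinate.

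**Proof:** It suffices to treat one coordinate. Let $L_t=\log\Theta_t$. By (7), the functions $L_t$, $L_t'$, and $L_t''$ are $O(e^{-2\pi^2t})$, uniformly in $u$ and $t\ge t_0$. Girsanov's theorem therefore applies on all of $[t_0,\infty)$. Given its starting point, the path of $X$ has density
$$\exp\left(-\int_{t_0}^\infty L_t'(\omega_t)\,d\omega_t-\frac12\int_{t_0}^\infty L_t'(\omega_t)^2\,dt\right)$$
with respect to the distribution of a Brownian path $\omega$. The heat equation gives $\partial_tL_t=\tfrac12[L_t''+(L_t')^2]$. By Itô's formula, the density thus equals
$$\Theta_{t_0}(\omega_{t_0})\exp\left(\int_{t_0}^\infty L_t''(\omega_t)\,dt\right). \tag{15}$$

Choose a rational $C_0$ such that $M(t)=C_0e^{-2\pi^2t}$ bounds $|L_t''|$ for $t\ge t_0$, and proceed as follows.

1. Draw $\omega_{t_0}=\bar F_{t_0}^{-1}(U)$, where $U$ is uniform on $(0,1)$.
2. Draw the finitely many points $\tau$ of a Poisson process on $[t_0,\infty)$ with intensity $2M$. Sample a Brownian path started from $\omega_{t_0}$ at these points.
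3. Mark each point independently with probability $[M(\tau)-L_\tau''(\omega_\tau)]/(2M(\tau))$. If any point is marked, discard this path and return to step 2, keeping $\omega_{t_0}$.
4. On a request $t$, draw $\omega_t$ from its Brownian conditional distribution given all values stored so far. Store it and output $\lfloor x+\omega_t+\tfrac12\rfloor$.

A path survives step 3 with probability $\exp\left(\int_{t_0}^\infty[L_t''(\omega_t)-M(t)]\,dt\right)$. This is bounded away from zero and, for a fixed starting point, proportional to (15). The accepted path therefore has the distribution of $X$. Acceptance depends on the path only through the stored values, so the conditional distributions in step 4 are the correct ones.

Every real number used is a computable function of finitely many uniform variates, and can be enclosed in an arbitrarily short interval by revealing more of their bits. Every decision, including the final rounding, is a comparison in which a tie has probability zero. Each decision therefore is reached exactly after finitely many steps, almost surely. $\blacksquare$

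For $t_0\ge1$, (7) allows $C_0=80$. The expected number of Poisson points in step 2 is then below $3\times10^{-8}$. Thus, the algorithm nearly always reduces to an ordinary Brownian motion started from the density $f_{t_0}$.

## 5 Examples

We consider three schedules with smallest variance parameter $s$, and write $\rho=\Delta^2/(2s)$.

### 5.1 $\mathrm N_{\mathbb Z}(s)\rightarrow\mathrm N_{\mathbb Z}(3s)$

The schedule $s,3s,9s,\ldots$ is the finest one permitted by Theorem 1. By (3), one passes from the first level to the second by adding the variables $\xi(m/(6s))$ for all odd $m\ge1$ not divisible by 3. The entire schedule costs exactly $\rho$, whereas independent releases cost $3\rho/2$.

### 5.2 $\mathrm N_{\mathbb Z}(s)\rightarrow\mathrm N_{\mathbb Z}(2s)$

The doubling schedule $s,2s,4s,\ldots$ is a natural choice when searching for a sufficient privacy budget. Theorem 1 shows that it is not lossless for any $s$, however large. Independent releases cost $2\rho$, whereas the theta diffusion costs at most $(1+(1/12+o(1))/s)\rho$.

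### 5.3 $\mathrm N_{\mathbb Z}(s)\rightarrow\mathrm N_{\mathbb Z}(s+1)$

For the schedule $s,s+1,s+2,\ldots$, the cost of independent releases is infinite. Theorems 2(b) and 3 show that, for fixed $\Delta$ and large $s$, the optimal overhead is of exact order $1/s$. The first two levels alone already force this order.

## 6 Conclusion

We have determined when the discrete Gaussian mechanism admits lossless multiple release, and constructed a version that works at all noise levels. The zeros of its PGF confine lossless release to odd variance ratios. For other schedules, the theta diffusion gives every recipient exactly the standard mechanism. For large $s$, any coalition is then subject to the zCDP guarantee of a single release with variance parameter $s-1/12-o(1)$. Exact marginals therefore cost asymptotically no more variance than rounding the continuous mechanism does.

Two quantitative questions remain. First, our bounds identify the order $1/s$ of the optimal overhead but not its leading constant, which lies between $1/900$ and $1/12$. Second, for $s<\Delta$, Theorem 3 bounds the overhead by $\min\{2,C/s\}$, but we have no matching lower bound.

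## Appendix

We derive the asymptotic values of $c_1$ and $c_2$ used in Theorem 3. Throughout, $s\ge1$ and $s\to\infty$. For $\lambda>0$, let
$$R(\lambda)=\sum_{a\in\mathcal H}\lambda e^{-\lambda a}=\frac{\lambda}{2\sinh(\lambda/2)}=\prod_{k\ge1}\left(1+\frac{\lambda^2}{4\pi^2k^2}\right)^{-1}.$$
The product shows that $-(\log R)''\le\sum_{k\ge1}1/(2\pi^2k^2)=1/12$, and that $\log R(\lambda)=-\lambda^2/24+O(\lambda^4)$.

**The constant $c_1$.** We have $\psi(u\pm1)=\sum_nr_{n\pm1}g_s(u-n)$. If $r_{n-1}r_{n+1}\ge e^{-\kappa}r_n^2$ for all $n$, then the Cauchy–Schwarz inequality and (9) give (12) with $c_1=1/s+\kappa$.

For real $\nu\ge-1$, define
$$r(\nu)=\sum_{a\in\mathcal H}(\nu+2a)e^{-a(a+\nu)/s}>0.$$
Shifting the index shows that $r(-1)=r(1)$, so $r(n)=r_n$ for all integers $n\ge-1$. Since $r_n$ is even in $n$, and a second difference is an average of second derivatives, it suffices to prove
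$$\limsup_{s\to\infty}\ \sup_{\nu\ge-1}\left[-s^2(\log r)''(\nu)\right]\le\tfrac1{12}. \tag{A1}$$

Put $\lambda=\nu/s$ and $J(a)=e^{-\lambda a-a^2/s}$, and let
$$E_k=\sum_{a\in\mathcal H}\frac{d}{da}\left[a^kJ(a)\right],\qquad k=0,1,2.$$
Then $r=-sE_0$, $r'=E_1$, and $r''=-E_2/s$. Therefore,
$$-s^2(\log r)''=-E_2/E_0+(E_1/E_0)^2. \tag{A2}$$
It is enough to consider sequences along which $\lambda$ tends to some $\lambda_*\in[0,\infty]$.

If $\lambda_*=\infty$, note that the logarithm of each summand of $r$ has second derivative $-(\nu+2a)^{-2}\ge-\nu^{-2}$. The second derivative of $\log r$ is a weighted mean of these values plus a variance. Hence $-s^2(\log r)''\le\lambda^{-2}\to0$.

If $0<\lambda_*<\infty$, then dominated convergence gives $(-E_0,E_1,-E_2)\to(R,R',R'')(\lambda_*)$. Thus, (A2) tends to $-(\log R)''(\lambda_*)\le1/12$.

If $\lambda_*=0$, we use the Euler–Maclaurin formula for the midpoint rule. For a smooth function $\Phi$ that decays rapidly together with its derivatives,
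$$\sum_{a\in\mathcal H}\Phi'(a)=-\Phi(0)+\frac{\Phi''(0)}{24}+O\left(\int_0^\infty|\Phi^{(4)}(a)|\,da\right). \tag{A3}$$
Let $\ell=\min\{1/|\lambda|,\sqrt s\}$, which tends to infinity. Then $J(\ell y)=e^{-\beta_1y-\beta_2y^2}$ with $|\beta_1|\le1$ and $0<\beta_2\le1$. Because $\lambda\ge-1/s$, we also have $\max\{\beta_1,\beta_2\}=1$. For $\Phi(a)=a^kJ(a)$ with $k\le2$, the remainder in (A3) is therefore $O(\ell^{k-3})=o(1)$. It follows that $E_0\to-1$, $E_1\to0$, and $E_2\to1/12$, so (A2) tends to $1/12$. This proves (A1).

**The constant $c_2$.** Let $q=e^{-2\pi^2s}$, so that $\Theta_s\ge1-3q$ by (7). For $\lambda>0$, the symmetry of $X_s$ gives
$$\mathrm E\left[e^{\lambda X_s}\right]-1=2\lambda\int_0^\infty\sinh(\lambda u)\bar F_s(u)\,du\le\frac I{1-3q},$$
where $I=2\lambda\int_0^\infty\sinh(\lambda u)A_s(u)\,du$. Using $A_s(u)=\Theta_s(u)-A_s(-u)$, we obtain
$$I=\lambda\int_{-\infty}^\infty e^{\lambda u}A_s(u)\,du-\lambda\int_0^\infty e^{-\lambda u}\Theta_s(u)\,du.$$
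The first term equals $R(\lambda)e^{s\lambda^2/2}$. By (7), the subtracted term equals
$$1+2\sum_{k\ge1}(-1)^kq^{k^2}\frac{\lambda^2}{\lambda^2+4\pi^2k^2}\ge1-q\lambda^2.$$
For $0<\lambda\le2/s$, we therefore have
$$\mathrm E\left[e^{\pm\lambda X_s}\right]\le R(\lambda)e^{s\lambda^2/2}+O(qs\lambda^2)\le e^{v\lambda^2/2}, \tag{A4}$$
where $v=s-1/12+o(1)$ does not depend on $\lambda$.

Finally, take $\lambda=1/v$, which is at most $2/s$ for large $s$. Hölder's inequality and (A4) give
$$\int f(u)^{1-\theta}f(u-1)^\theta\,du\le\left(\mathrm E\left[e^{\theta\lambda X_s}\right]\right)^{1-\theta}\left(\mathrm E\left[e^{-(1-\theta)\lambda(X_s+1)}\right]\right)^\theta\le e^{-\theta(1-\theta)/(2v)}.$$
Thus, (13) holds with $c_2=1/v=1/s+(1/12+o(1))/s^2$.

## References

Abowd, J. M., et al., 2022, "The 2020 Census Disclosure Avoidance System TopDown Algorithm", *Harvard Data Science Review*, Special Issue 2.

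Andersson, J. D., Retschmeier, L., Nelson, B., and Pagh, R., 2025, "Private Lossless Multiple Release", *International Conference on Machine Learning*; arXiv:2505.22449.

Beskos, A., Papaspiliopoulos, O., and Roberts, G. O., 2006, "Retrospective Exact Simulation of Diffusion Sample Paths with Applications", *Bernoulli*, 12, 6, 1077-1098.

Bun, M. and Steinke, T., 2016, "Concentrated Differential Privacy: Simplifications, Extensions, and Lower Bounds", *Theory of Cryptography Conference*, 635-658.

Canonne, C. L., Kamath, G., and Steinke, T., 2020, "The Discrete Gaussian for Differential Privacy", *Advances in Neural Information Processing Systems*, 33; arXiv:2004.00010.

Gupte, M. and Sundararajan, M., 2010, "Universally Optimal Privacy Mechanisms for Minimax Agents", *ACM Symposium on Principles of Database Systems*, 135-146.

Kairouz, P., Liu, Z., and Steinke, T., 2021, "The Distributed Discrete Gaussian Mechanism for Federated Learning with Secure Aggregation", *International Conference on Machine Learning*.

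Karney, C. F. F., 2016, "Sampling Exactly from the Normal Distribution", *ACM Transactions on Mathematical Software*, 42, 1, 3.

Kemp, A. W., 1997, "Characterizations of a Discrete Normal Distribution", *Journal of Statistical Planning and Inference*, 63, 2, 223-229.

Koufogiannis, F., Han, S., and Pappas, G. J., 2016, "Gradual Release of Sensitive Data under Differential Privacy", *Journal of Privacy and Confidentiality*, 7, 2; arXiv:1504.00429.

Ligett, K., Neel, S., Roth, A., Waggoner, B., and Wu, Z. S., 2017, "Accuracy First: Selecting a Differential Privacy Level for Accuracy-Constrained ERM", *Advances in Neural Information Processing Systems*, 30.

Peikert, C., 2010, "An Efficient and Parallel Gaussian Sampler for Lattices", *Advances in Cryptology (CRYPTO)*, 80-97.

Siegmund, D., 1976, "The Equivalence of Absorbing and Reflecting Barrier Problems for Stochastically Monotone Markov Processes", *Annals of Probability*, 4, 6, 914-924.

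Wang, S., Li, J., Peng, Y., Zhao, P., Ren, W., Dong, C., Li, J., and Weng, J., 2026, "Multi-tier Differential Private Query Release", arXiv:2606.15543.

Whitehouse, J., Ramdas, A., Wu, Z. S., and Rogers, R., 2022, "Brownian Noise Reduction: Maximizing Privacy Subject to Accuracy Constraints", *Advances in Neural Information Processing Systems*, 35.
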